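# HOW MUCH HARM CAN PATHWISE REGRESSION ADJUSTMENT DO IN SEQUENTIAL RANDOMIZED EXPERIMENTS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An experiment with $T$ binary treatments has $2^T$ path means, which are often summarized by linear combinations such as main effects. Joint regression adjustment estimates each path mean with asymptotic variance no larger than that of the Hájek estimator. We determine how much of this guarantee survives when the adjusted means are combined. Under fair coin assignment, the worst-case ratio to the Hájek variance is exactly $1+T/3$ for $T\le 9$ and $(1+\sqrt T)^2/4$ for $T\ge 9$. It grows linearly even in A/A experiments, and exponentially when assignment depends on covariates. Under fair coins, retaining earlier predictions lowers the ratio to the squared norm of triangular truncation, which is asymptotic to $(\log T)^2/\pi^2$. This is optimal among adjustments that use each path's own predictions and lose no precision on any path. If each path may lose a fraction $\eta$, the square root of the optimal ratio is $\pi^{-1}\log\min\{T,\log_2(1/\eta)\}+O(1)$. Sharing $q$ regressors across paths at each stage gives a ratio of at most $\{1+\sqrt{T/(q+1)}\}^2$.

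## 1 INTRODUCTION

A sequential randomized experiment identifies the mean outcome under every treatment path. With six stages there are already 64 paths, so researchers report summaries. Main effects, values of randomized schedules, and coefficients of linear marginal structural models (Robins et al., 2000) are all linear combinations of path means.

Anonymous (2026) proposes joint regression adjustment (JRA), which adjusts at each stage for a cross fitted prediction and a pretrained prediction. For each path mean, JRA is asymptotically no less precise than the Horvitz–Thompson (HT), Hájek, and AIPW estimators, even if both predictions are misspecified. That paper observes that subtracting two adjusted means need not be optimal, and it gives a separate regression for each pair of paths. It does not quantify the loss or consider combinations of more than two paths.

We ask how much worse than no adjustment a combination of these estimates can be. For two paths, the variance rises by less than 46%. For many paths, the losses accumulate. Under fair coins, an error at stage $t$ has weight $2^{t-1}$ in the variance of one path mean, so early stages matter little. However, $2^{T-t+1}$ paths use the same units at that stage, and their errors can align. Every stage can then contribute equally to the variance of a combination.

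In this work, we compute the worst case exactly, first for a given experiment and then over all experiments. We next find the least harm attainable when each path uses only its own predictions. The answer is a classical constant from operator theory, and a simple change to JRA attains it. Finally, we give two ways to remove the dependence on $T$: accepting a small loss on each path, or sharing regressors across paths.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 determines the harm of JRA, and Section 5 shows how far it can be reduced. Section 6 works through an example, and Section 7 concludes. Appendix A contains the proofs.

## 2 RELATED WORK

### 2.1 Variance Guarantees for Regression Adjustment

Linear adjustment with the same covariates in every arm does no asymptotic harm (Lin, 2013). Similar guarantees for a specified estimand follow from minimizing variance over augmentation terms (Rubin & van der Laan, 2008; Rotnitzky et al., 2012; Kallus & Uehara, 2019).

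The closest work is Cohen & Fogarty (2024). They show by simulation that calibrating each arm on its own prediction, as in Guo & Basse (2023), can be worse than no adjustment. They prove that using both predictions in both arms prevents this, and Bannick et al. (2023) extend the remedy to several arms and covariate-adaptive designs. These papers concern one stage and do not give the worst-case loss. Cheng et al. (2023) give a two-stage example in which adjustment harms the estimation of an excursion effect.

### 2.2 Triangular Truncation

Deleting the entries below the diagonal of a matrix can increase its operator norm by a logarithmic factor (Kwapień & Pełczyński, 1970). Precise estimates are due to Angelos et al. (1992), Mathias (1993), and Henzinger et al. (2025). Nazarov et al. (2002) connect this phenomenon to vector-valued dyadic martingales. Our lower bound in Theorem 4 borrows from that literature the device of attaching independent signs to orthogonal coordinates.

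To our knowledge, the dependence of the harm on the number of stages, and its connection to triangular truncation, have not been studied.

## 3 PROBLEM SETUP

We observe $n$ i.i.d. copies of $O=(L_1,A_1,\dots,L_T,A_T,Y)$, with pretreatment histories $H_t$. For a path $a\in\{0,1\}^T$, write $\bar a_t=(a_1,\dots,a_t)$. Let $\omega$ collect all potential outcomes $Y(a)$ and potential histories $H_t(a)$, where $H_t(a)$ depends on $a$ only through $\bar a_{t-1}$. Let $\mu_a$ and $\sigma_a^2$ be the mean and variance of $Y(a)$. The target is $\sum_a c_a\mu_a$. Norms of random variables are $L_2$ norms.

**Assumption 1.** *(i) $H_t=H_t(A)$, $Y=Y(A)$, and $\mathbb E\,Y(a)^2<\infty$. (ii) $\mathbb P(A_t=x\mid\omega,\bar A_{t-1})=e_t(x\mid H_t)$, where $e_t$ is known and $e_t\ge\epsilon>0$.*

Conditioning on all of $\omega$ is only a convenience. The variances below depend on the law of $O$, and any such law can be represented in this way by generating each branch from the observed conditional distributions.

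A design is *covariate-free* if $e_t$ depends on the history only through past treatments. It is *balanced* if $e_t\equiv1/2$. A *node* $v$ at stage $t$ is a treatment sequence of length $t-1$, and $a\succ v$ means $\bar a_{t-1}=v$.

Define $W_t^a=\prod_{s\le t}\mathbf 1(A_s=a_s)/e_s(a_s\mid H_s)$, $W_0^a=1$, and $\Delta W_t^a=W_t^a-W_{t-1}^a$. An *adjustment* is a family $g=(g_t^a)$ of square integrable functions of $H_t$. We evaluate functions used for path $a$ at $H_t(a)$, which equals $H_t$ whenever $\Delta W_t^a\ne0$. The augmented influence function (Robins et al., 1994) and the variance of a combination are

$$\phi_g^a=W_T^aY-\mu_a-\sum_{t=1}^T\Delta W_t^a\,g_t^a,\qquad V_g(c)=\Big\|\sum_ac_a\phi_g^a\Big\|^2 .$$

Write $V_g(a)=\|\phi_g^a\|^2$. The choices $g_t^a=0$, $g_t^a=\mu_a$, and $g_t^a=Q_t^a:=\mathbb E\{Y(a)\mid H_t(a)\}$ give $V_{\rm HT}$, $V_{\rm Haj}$, and the efficiency bound $V_{\rm EIF}$. When $V_{\rm Haj}(c)>0$, we call $V_g(c)/V_{\rm Haj}(c)$ the *harm ratio*.

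Let $f_t$ be the pretrained prediction and $Q_t^{a,\circ}$ the $L_2$ limit of the cross fitted prediction. Both may be arbitrary square integrable functions. JRA is the intercept in the regression of $W_T^aY$ on $\Delta W_t^a(1,\widehat Q_t^a,f_t)$, $t\le T$. When the limiting Gram matrix is nonsingular, its influence function is $\phi_g^a$, where $g$ minimizes $V_g(a)$ subject to

$$g_t^a\in\operatorname{span}\{1,Q_t^{a,\circ},f_t\}$$

(Anonymous, 2026, proof of Theorem 1). We write $V_{\rm JRA}$ for the resulting variance. Identically redundant regressors are always deleted. The same argument covers other adjustments.

**Lemma 1** (Asymptotic linearity). *Let $g_t^a=(\theta_t^a)^{\mathsf T}X_t^a$ for vectors $X_t^a$ of fixed length. Suppose that $\widehat X_t^a$ is cross fitted over a fixed number of folds chosen independently of the data, with $L_2$ error $o_{\mathbb P}(1)$, and that $\widehat\theta_t^a\to\theta_t^a$ in probability. Then the sample mean of $W_T^aY-\sum_t\Delta W_t^a(\widehat\theta_t^a)^{\mathsf T}\widehat X_t^a$ equals $\mu_a+n^{-1}\sum_i\phi_g^a(O_i)+o_{\mathbb P}(n^{-1/2})$.*

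Thus $V_g(c)$ is the asymptotic variance of the combined estimate as $n\to\infty$ with $T$ fixed.

## 4 THE HARM OF JOINT REGRESSION ADJUSTMENT

### 4.1 Covariate-Free Designs

We first fix the experiment and vary only the internal predictions. Let $g_t^{a,f}$ be the best linear predictor of $Y(a)$ from $(1,f_t)$, and let $V_f$ be the variance of this adjustment. For $a\succ v$, put $r_v^a=c_a\Delta W_t^a(Q_t^a-g_t^{a,f})$.

**Theorem 1** (Worst case for a given experiment). *In a covariate-free design,*

$$V_f(c)=V_{\rm EIF}(c)+\sum_v\Big\|\sum_{a\succ v}r_v^a\Big\|^2,$$

$$\max_{Q^\circ}V_{\rm JRA}(c)=V_{\rm EIF}(c)+\frac14\sum_v\Big(\Big\|\sum_{a\succ v}r_v^a\Big\|+\sum_{a\succ v}\|r_v^a\|\Big)^2 .$$

Adding internal predictions is therefore harmless for every $Q^\circ$ if and only if, at each node, the $r_v^a$ are nonnegative multiples of one vector.

We now maximize over experiments. Define

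$$\Lambda(B)=\begin{cases}1+B/3,&0\le B\le9,\\(1+\sqrt B)^2/4,&B\ge9.\end{cases}$$

**Theorem 2** (Exact harm ratio). *In every covariate-free design and for every $c$,*

$$V_{\rm JRA}(c)\le\Lambda(T)\,V_{\rm Haj}(c).$$

*In the balanced design, for every $c$ with no zero entry, some outcomes and predictions give harm ratio exactly $\Lambda(T)$.*

Linear growth does not require any treatment effect, and the pairwise regressions do not prevent it.

**Corollary 1** (A/A experiments). *Suppose the design is balanced and $Y(a)$ does not depend on $a$. For the main effect of the first treatment, $c_a=2^{1-T}(2a_1-1)$, the largest harm ratio is $(T+3)/4$. This ratio is also attained by averaging the pairwise estimators of Anonymous (2026, Section 5) over the pairs that differ only in $a_1$.*

These constants are also sharp relative to HT. In covariate-free designs, $V_{\rm HT}(c)=V_{\rm Haj}(c)+\operatorname{Var}(\sum_ac_a\mu_aW_T^a)$, and our examples have $\mu_a=0$.

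### 4.2 Covariate-Dependent Designs

**Theorem 3** (General designs). *Let $c$ have $m\ge2$ nonzero entries, and put $\beta=2(1-\epsilon)$. The harm ratio of JRA is at most*

$$\min\Big\{\tfrac14(1+\sqrt m)^2,\ \Lambda(\beta+\beta^2+\dots+\beta^T)\Big\}.$$

*For every such $c$ and every $\epsilon\in(0,1/2]$, some experiment has harm ratio at least $\tfrac14(1-\epsilon)^T(1+\sqrt m)^2$.*

The first upper bound is sharp as $\epsilon\to0$, and it is below 1.46 for two paths. For $m=2^T$ and fixed $\epsilon<1/2$, the worst ratio has exact order $\beta^T$. Assignment probabilities between 0.49 and 0.51 already permit exponential growth.

## 5 LIMITING THE HARM

### 5.1 Constructing the Estimators

We consider three modifications of JRA for covariate-free designs.

**Method A: cumulative adjustment.** At stage $t$, include all predictions made so far on the path. The limiting adjustment $\bar g_t^a$ is the projection of $Y(a)$ onto $\operatorname{span}\{1,Q_s^{a,\circ},f_s:s\le t\}$. Its variance satisfies $V_{\rm cum}(a)\le V_{\rm JRA}(a)$ for every path.

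**Method B: lazy adjustment.** Choose a block length $\ell$ and a threshold $\vartheta\in[1/8,1/4]$. Divide the stages into blocks $(t_{j-1},t_j]$, $j=1,\dots,K$, where $t_0=0$ and $t_K=T$. The first block has length at most $\ell$, and all others have length $\ell$.

For each path, put $\bar g_0^a=\mu_a$ and $\rho_t=\|Y(a)-\bar g_t^a\|^2$. Start a pointer at $\kappa=0$ and visit the blocks in order.

- If $j<K$ and $\rho_{t_{j+1}}\ge\vartheta\rho_\kappa$, block $j$ is *skipped*. Use $g_t^a=\bar g_\kappa^a$ throughout it.
- Otherwise, block $j$ is *active*. Use $g_t^a=\bar g_t^a$ throughout it, and then set $\kappa=t_j$.

**Method C: shared adjustment.** At each node $v$, choose a finite-dimensional space $\mathcal S_v$ of functions of the history, with orthogonal projection $P_v$. Replace the JRA adjustment $g_t^a$ by $g_t^a+P_v\{Y(a)-g_t^a\}$ for all $a\succ v$. Denote the variance by $V_{\rm sh}$.

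All coefficients are functions of finitely many moments, which inverse probability weighting estimates consistently. Lemma 1 therefore applies to the plug-in estimators when the Gram matrices are nonsingular and there are no ties. For Method B, drawing $\vartheta$ uniformly avoids ties almost surely unless $\rho_\kappa=0$, in which case both decisions give the same adjustment. The principal components in Theorem 6 require an eigenvalue gap at the cutoff.

### 5.2 What Is the Least Harm without Sharing?

Let $\operatorname{tri}(M)$ keep the entries of a matrix $M$ on and above the diagonal. Define

$$\gamma_k=\max\{\|\operatorname{tri}(M)\|_{\rm op}:M\in\mathbb R^{k\times k},\ \|M\|_{\rm op}\le1\}.$$

By duality, $\gamma_k$ is the largest trace norm of $\operatorname{tri}(uw^{\mathsf T})$ over nonnegative unit vectors $u,w$. Allowing complex matrices therefore gives the same value. It is known that

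$$\gamma_k\le1+\pi^{-1}\log k,\qquad\gamma_k=\pi^{-1}\log k+O(1)\tag{5.1}$$

(Mathias, 1993, Corollary 3.5; Henzinger et al., 2025).

**Theorem 4** (Cumulative adjustment). *In every covariate-free design and for every $c$,*

$$V_{\rm cum}(c)\le\gamma_{T+1}^2\,V_{\rm Haj}(c).$$

*In the balanced design, the harm ratio $\gamma_{T+1}^2$ is attained for every $c$ with no zero entry.*

Call an adjustment *pathwise* if each $g_t^a$ is a function of $(Q_s^{a,\circ},f_s)_{s\le t}$. The function may be nonlinear and may be chosen with full knowledge of the data distribution. Call an adjustment *$\eta$-efficient* if $V_g(a)\le(1+\eta)V_{\rm JRA}(a)$ for all $a$. For the balanced design, define

$$\mathcal H_T(\eta)=\sup_{P,\,Q^\circ,\,f}\ \inf_g\ \sup_c\ \frac{V_g(c)}{V_{\rm Haj}(c)},$$

where $P$ is the data distribution and $g$ ranges over pathwise $\eta$-efficient adjustments.

**Theorem 5** (Minimax harm). *We have $\mathcal H_T(0)=\gamma_{T+1}^2$. For $0<\eta\le1/2$ and $T_\eta=\min\{T,\lfloor\log_2(1/\eta)\rfloor\}$,*

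$$\gamma_{T_\eta+1}-1\le\sqrt{\mathcal H_T(\eta)}\le\gamma_{T_\eta+6}+8 .$$

*Hence $\sqrt{\mathcal H_T(\eta)}=\pi^{-1}\log T_\eta+O(1)$, uniformly in $T$ and $\eta$. The upper bound is achieved by Method A when $T_\eta=T$, and otherwise by Method B with $\ell=T_\eta+5$.*

Matching JRA exactly on every path thus forces unbounded harm as $T$ grows. Any fixed tolerance makes the harm bounded, and the bound grows only like $(\log\log(1/\eta))^2/\pi^2$.

### 5.3 How Much Sharing Is Needed?

Sharing every prediction, as in Cohen & Fogarty (2024), would place $2^{T-t+1}$ internal predictions in each stage $t$ regression. Far fewer are needed.

**Theorem 6** (Shared adjustment). *Let $g$ be the JRA adjustment in a covariate-free design.*

*(i) For any spaces $\mathcal S_v$, we have $V_{\rm sh}(c)\le V_{\rm JRA}(c)$ for all $c$.*

*(ii) Fix $c$ and put $\lambda_t^a=(2a_t-1)/e_t(a_t\mid v)$. If each $\mathcal S_v$ contains $\sum_{a\succ v}c_a\lambda_t^a(g_t^a-\mu_a)$, then $V_{\rm sh}(c)\le V_{\rm Haj}(c)$.*

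*(iii) In the balanced design, let $\mathcal S_v$ be spanned by the first $q$ principal components of $\{(g_t^a-\mu_a)/\sigma_a:a\succ v\}$, with $0/0=0$. Then, simultaneously for all $c$,*

$$V_{\rm sh}(c)\le\Big(1+\sqrt{T/(q+1)}\Big)^2V_{\rm Haj}(c).$$

*(iv) For each $q\ge1$, there is a balanced experiment in which any choice of spaces of dimension at most $q$ leaves some $c$ with harm ratio at least $\{T-\log_2(4q)\}/(32q)$.*

One extra regressor per stage protects a prespecified combination without harming any path mean. For Method C to keep the harm bounded over all combinations, order $T$ regressors per stage are necessary and sufficient.

## 6 AN EXACT EXAMPLE

Consider a balanced A/A experiment with $T=6$, in which $Y$ equals a standard normal baseline covariate. For $t\ge2$, the internal prediction is perfect when $a_t=0$. All other internal predictions, and all pretrained predictions, are independent noise. Table 1 follows from Equations (A.1) and (A.3).

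Table 1: Exact asymptotic variances.

| Method | Average over path means | Main effect of $A_1$ |
|---|---|---|
| Hájek | 64 | 4 |
| JRA | 33 | 9 |
| Cumulative adjustment | 7 | 95/16 |
| Shared adjustment, Theorem 6(ii) | 2 | 4 |

**Results.** JRA nearly halves the average variance of the path means, but it more than doubles the variance of the main effect. Cumulative adjustment reduces this harm, and one shared regressor removes it.

## 7 CONCLUSION

Variance guarantees for individual path means do not extend to their combinations. Under fair coins, the worst harm is linear in $T$ for JRA and asymptotic to $(\log T)^2/\pi^2$ for the best pathwise adjustment that matches its precision. A small tolerance or limited sharing makes it bounded.

These results are worst cases over the prediction limits that the JRA guarantee permits. They do not show that any particular learner approaches the bounds. They also concern first order variances under i.i.d. sampling, so they cover neither the finite-sample cost of extra regressors nor the finite-population variances simulated by Cohen & Fogarty (2024).

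## A PROOFS

### A.1 Proof of Lemma 1 and Preliminary Results

*Proof of Lemma 1.* Given the training data for a fold, the terms $\Delta W_t^a(\widehat X_t^a-X_t^a)$ in that fold are independent, with mean zero and second moment $o_{\mathbb P}(1)$. By Chebyshev's inequality, their sum is $o_{\mathbb P}(n^{1/2})$. The sum of the terms $\Delta W_t^aX_t^a$ is $O_{\mathbb P}(n^{1/2})$, so replacing $\widehat\theta_t^a$ by $\theta_t^a$ also changes the total by $o_{\mathbb P}(n^{1/2})$. □

**Martingale decomposition.** Let $E_t$ be conditional expectation given $(\omega,\bar A_t)$. Put $D_0=E_0$ and $D_t=E_t-E_{t-1}$. These are mutually orthogonal projections that sum to the identity on $L_2(\omega,A)$. For a family $z=(z^a)$ of functions of $\omega$, define

$$Jz=\sum_ac_aW_T^az^a.$$

Set $g_0^a=\mu_a$ and $R_t=J\big((Y(a)-g_t^a)_a\big)$. Since $E_tW_T^a=W_t^a$, we have $D_0Jz=\sum_ac_az^a$ and $D_tJz=\sum_ac_a\Delta W_t^az^a$ for $t\ge1$. Therefore

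$$\sum_ac_a\phi_g^a=\sum_{t=0}^TD_tR_t,\qquad V_g(c)=\sum_{t=0}^T\|D_tR_t\|^2,\qquad V_{\rm Haj}(c)=\|R_0\|^2.\tag{A.1}$$

Terms belonging to different nodes at one stage have disjoint supports, so

$$V_g(c)=\|D_0R_0\|^2+\sum_v\Big\|\sum_{a\succ v}c_a\Delta W_t^a\{Y(a)-g_t^a\}\Big\|^2.\tag{A.2}$$

Likewise, $V_{\rm Haj}(c)=\sum_ac_a^2V_{\rm Haj}(a)$.

Let $p_t^a=\prod_{s\le t}e_s(a_s\mid H_s(a))$. Then $\mathbb E\{(\Delta W_t^a)^2\mid\omega\}=1/p_t^a-1/p_{t-1}^a$, and

$$V_g(a)=\sigma_a^2+\sum_{t=1}^T\mathbb E\Big[\Big(\frac1{p_t^a}-\frac1{p_{t-1}^a}\Big)\{Y(a)-g_t^a\}^2\Big].\tag{A.3}$$

Thus JRA minimizes each stage term separately. In a covariate-free design, $A$ is independent of $\omega$ and the weights in (A.3) are constants, equal to $2^{t-1}$ in the balanced case. The JRA adjustment is then the ordinary projection of $Y(a)$, and

$$\langle Jz,J\tilde z\rangle=\sum_a\frac{c_a^2}{p_T^a}\langle z^a,\tilde z^a\rangle.\tag{A.4}$$

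**Lemma 2** (Reflection). *The residual of $z$ from an orthogonal projection equals $(z+z')/2$ for some $z'$ with $\|z'\|=\|z\|$. Conversely, if $\|z'\|=\|z\|$, then $(z+z')/2$ is the residual from projecting $z$ onto $\operatorname{span}\{z-z'\}$.*

*Proof.* For a projection $\Pi$, the map $I-2\Pi$ is an isometry. For the converse, $z+z'$ and $z-z'$ are orthogonal. □

**Lemma 3** (Summing over stages). *If $\|D_tR_t\|\le(\|D_tR_0\|+b_t\|R_0\|)/2$ for all $t\ge1$, then $V_g(c)\le\Lambda(B)V_{\rm Haj}(c)$, where $B=\sum_tb_t^2$.*

*Proof.* The case $R_0=0$ is immediate. Otherwise, normalize $\|R_0\|=1$ and put $s^2=\sum_{t\ge1}\|D_tR_0\|^2\le1$. By (A.1) and Minkowski's inequality,

$$V_g(c)\le1-s^2+\tfrac14(s+\sqrt B)^2 .$$

This concave function is maximized over $[0,1]$ at $s=\min\{1,\sqrt B/3\}$, where it equals $\Lambda(B)$. □

**Lemma 4** (Triangular sums). *If $x_1,\dots,x_k$ are orthogonal and $y_1,\dots,y_k$ are orthogonal, then*

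$$\sum_{i\le j}\langle x_i,y_j\rangle\le\gamma_k\Big\|\sum_ix_i\Big\|\,\Big\|\sum_jy_j\Big\|.$$

*Proof.* Let $M_{ij}=\langle x_i,y_j\rangle/(\|x_i\|\|y_j\|)$, with $0/0=0$. Bessel's inequality gives $\|M\|_{\rm op}\le1$. The left side is the bilinear form of $\operatorname{tri}(M)$ evaluated at $(\|x_i\|)_i$ and $(\|y_j\|)_j$. □

**Conventions for examples.** All covariates belong to $L_1$. *Noise* means a new independent standard normal covariate, and every $f_t$ is noise. Put $s_t=2a_t-1$, $S_t=2A_t-1$, and $s_0=S_0=1$. In the balanced design, $Jz=2^Tc_Az^A$, and $D_t(S_uX)=\mathbf 1(t=u)S_uX$ for any function $X$ of $\omega$.

### A.2 Proof of Theorem 1

For $a,b\succ v$, the quantity $\mathbb E(\Delta W_t^a\Delta W_t^b\mid\omega)$ is a function of their common history at $v$. Given that history, $Y(a)-Q_t^a$ has mean zero. Hence (A.2) becomes

$$V_g(c)=V_{\rm EIF}(c)+\sum_v\Big\|\sum_{a\succ v}c_a\Delta W_t^a(Q_t^a-g_t^a)\Big\|^2 .$$

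This gives the formula for $V_f$. With $\lambda_t^a=(2a_t-1)/e_t(a_t\mid v)$, every $a\succ v$ satisfies

$$\Delta W_t^a=\lambda_t^a\xi_v,\qquad\xi_v=\frac{\mathbf 1(\bar A_{t-1}=v)\{A_t-e_t(1\mid v)\}}{\mathbb P(\bar A_{t-1}=v)},\tag{A.5}$$

and $\xi_v$ is independent of $\omega$. Let $\mathcal K_v$ consist of the products $\xi_vh$, where $h$ is a function of the history at $v$ orthogonal to $1$ and $f_t$. Each $r_v^a$ lies in $\mathcal K_v$.

Adding $Q_t^{a,\circ}$ replaces $r_v^a$ by its residual from a subspace of $\mathcal K_v$ of dimension at most one. Every such subspace can occur, separately for each $a$ and $t$. By Lemma 2, the possible residuals are exactly $(r_v^a+z_a)/2$, with $z_a\in\mathcal K_v$ and $\|z_a\|=\|r_v^a\|$.

The triangle inequality gives the upper bound. Equality holds when every $z_a$ points along $\sum_{a\succ v}r_v^a$, or along any common direction if that sum is zero. □

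### A.3 Proofs of Theorem 2 and Corollary 1

*Step 1: upper bound.* For each path, $Y(a)-g_t^a$ is orthogonal to $g_t^a-\mu_a$. By (A.4), $R_t$ is orthogonal to $R_0-R_t$, so $\|2R_t-R_0\|=\|R_0\|$. Therefore

$$\|D_tR_t\|\le\tfrac12(\|D_tR_0\|+\|R_0\|).\tag{A.6}$$

Lemma 3 applies with $B=T$.

*Step 2: equality.* Let $X_0,\dots,X_T$ be independent standard normal covariates. Put $x=\min\{1/3,T^{-1/2}\}$ and

$$Z^a=\sqrt{1-Tx^2}\,X_0+x\sum_{t=1}^Ts_tX_t,\qquad Y(a)=\frac{Z^a}{2^Tc_a},\qquad Q_t^{a,\circ}=Z^a-s_tX_t.$$

Then $R_0=Z^A$ has norm one. Since $\|Z^a\|=\|s_tX_t\|$, Lemma 2 gives $R_t=(Z^A+S_tX_t)/2$ for $t\ge1$. Thus $D_tR_t=(1+x)S_tX_t/2$, and

$$V_{\rm JRA}(c)=1-Tx^2+\tfrac14T(1+x)^2=\Lambda(T).$$

*Step 3: A/A experiments.* Here $R_0=2S_1(Y-\mathbb EY)$, so $D_tR_0=0$ unless $t=1$. By (A.6), the harm ratio is at most $1+(T-1)/4$.

For equality, let $Y=X$ be a standard normal covariate. Set $Q_t^{a,\circ}=X$ when $t\ge2$ and $a_t=0$, and use noise otherwise. Then $R_1=R_0=2S_1X$. For $t\ge2$, we have $R_t=2S_1A_tX$ and $D_tR_t=S_1S_tX$. Hence $V_{\rm JRA}(c)=T+3$ and $V_{\rm Haj}(c)=4$.

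The pairwise regression minimizes (A.2) for a difference of two paths, using the regressors of both (Anonymous, 2026, proof of Theorem 3). This minimization separates over nodes. Paths that differ in $a_1$ share only the root, where all coefficients vanish in this example. The pairwise influence function is therefore the difference of the two JRA influence functions. □

### A.4 Proof of Theorem 3

*Step 1: the bound in $m$.* The JRA influence function is the residual of $\psi^a=W_T^a(Y-\mu_a)$ from an orthogonal projection. The $\psi^a$ are orthogonal. By Lemma 2 and Cauchy–Schwarz,

$$2\sqrt{V_{\rm JRA}(c)}\le\Big\|\sum_ac_a\psi^a\Big\|+\sum_a|c_a|\|\psi^a\|\le(1+\sqrt m)\sqrt{V_{\rm Haj}(c)}.$$

*Step 2: the bound in $\beta$.* Put $\zeta_t^a=\Delta W_t^a\{Y(a)-\mu_a\}$. By Lemma 2, $\Delta W_t^a\{Y(a)-g_t^a\}=(\zeta_t^a+z_t^a)/2$, where $\|z_t^a\|=\|\zeta_t^a\|$. The variable $z_t^a$ vanishes unless $\bar A_{t-1}=\bar a_{t-1}$.

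Writing $e_s=e_s(a_s\mid H_s(a))$, we have

$$\frac1{p_t^a}-\frac1{p_{t-1}^a}=\frac{(1-e_t)\prod_{s>t}e_s}{p_T^a}\le\frac{(1-\epsilon)^{T-t+1}}{p_T^a}.$$

Thus $\|z_t^a\|^2\le(1-\epsilon)^{T-t+1}V_{\rm Haj}(a)$. Each stage $t$ node lies on $2^{T-t+1}$ paths. Cauchy–Schwarz within nodes gives

$$\Big\|\sum_ac_az_t^a\Big\|^2\le\beta^{T-t+1}V_{\rm Haj}(c).$$

Since $\sum_ac_a\zeta_t^a=D_tR_0$, Lemma 3 applies with $b_t^2=\beta^{T-t+1}$.

*Step 3: lower bound.* Let the covariate $G$ be uniform on the support of $c$, and let $X$ be an independent standard normal covariate. Assign $A_1=G_1$ with probability $\epsilon$, and $A_t=G_t$ with probability $1-\epsilon$ for $t\ge2$. Set $Y(a)=X\mathbf 1(G=a)/c_a$ on the support, and $Y(a)=0$ elsewhere. Then

$$V_{\rm Haj}(c)=\epsilon^{-1}(1-\epsilon)^{1-T}.$$

The $m$ variables $z_a=\Delta W_1^aX\mathbf 1(G=a)$ are orthogonal and have equal norms. Their sum $z$ satisfies $\|z\|^2=(1-\epsilon)/\epsilon$. Choose $Q_1^{a,\circ}$ so that

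$$\Delta W_1^aQ_1^{a,\circ}=z_a-z/\sqrt m.$$

This is possible because each ratio $\Delta W_1^b/\Delta W_1^a$ is a function of $G$. Use noise for all other predictions.

Both $z_a$ and $z$ are odd in $X$, so they are orthogonal to $\Delta W_1^a$ and $\Delta W_1^af_1$. By Lemma 2, the residual of $z_a$ is $(z_a+z/\sqrt m)/2$. Hence $D_1R_1=(1+\sqrt m)z/2$. The bound follows from $V_{\rm JRA}(c)\ge\|D_1R_1\|^2$. □

### A.5 Proof of Theorem 4

*Step 1: upper bound.* Take $g=\bar g$. Put $\delta_k^a=g_{k+1}^a-g_k^a$ for $0\le k<T$, and $\delta_T^a=Y(a)-g_T^a$. These increments are orthogonal because the projections are nested. By (A.4), the $J\delta_k$ are orthogonal too, and $R_t=\sum_{k\ge t}J\delta_k$. For every unit vector $u\in L_2(\omega,A)$,

$$\Big\langle u,\sum_ac_a\phi_g^a\Big\rangle=\sum_{0\le t\le k\le T}\langle D_tu,J\delta_k\rangle.\tag{A.7}$$

By Lemma 4, this is at most $\gamma_{T+1}\|R_0\|$.

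*Step 2: equality.* Every real contraction is a convex combination of orthogonal matrices. There are therefore an orthogonal matrix $U$ and a unit vector $w$, indexed by $0,\dots,T$, with $\|\operatorname{tri}(U)w\|=\gamma_{T+1}$. For independent standard normal covariates $X_0,\dots,X_T$, define

$$Z_k^a=\sum_{t=0}^TU_{tk}s_tX_t,\qquad Y(a)=\frac{\sum_{k=0}^Tw_kZ_k^a}{2^Tc_a},\qquad Q_t^{a,\circ}=\frac{\sum_{k<t}w_kZ_k^a}{2^Tc_a}.$$

For each path, the $Z_k^a$ are independent standard normal variables. Consequently,

$$\mathbb E\{Y(a)\mid Q_s^{a,\circ},f_s:s\le t\}=Q_t^{a,\circ}.\tag{A.8}$$

Both JRA and cumulative adjustment thus use $g_t^a=Q_t^{a,\circ}$. We obtain $\|R_0\|=1$, $R_t=\sum_{k\ge t}w_kZ_k^A$, and

$$D_tR_t=\Big(\sum_{k\ge t}U_{tk}w_k\Big)S_tX_t.$$

By (A.1), $V_{\rm cum}(c)=\|\operatorname{tri}(U)w\|^2=\gamma_{T+1}^2$. □

### A.6 Proof of Theorem 5

*Step 1: lower bounds.* Let $d=T$ if $\eta=0$, and $d=T_\eta$ otherwise. Take $c_a=2^{-T}$. Use the construction of Appendix A.5 with $U$ and $w$ indexed by $0,\dots,d$, and put $Q_t^{a,\circ}=Y(a)$ for $t>d$. The JRA adjustment $g^*$ satisfies

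$$V_{\rm Haj}(c)=1,\qquad V_{g^*}(c)=\gamma_{d+1}^2,\qquad V_{g^*}(a)\le2^d.$$

If $g$ is pathwise and $\eta$-efficient, then (A.3) and (A.8) give

$$\sum_t2^{t-1}\|g_t^a-g_t^{*a}\|^2=V_g(a)-V_{g^*}(a)\le\eta2^d.$$

By (A.1) and (A.4),

$$\Big\|\sum_ac_a(\phi_g^a-\phi_{g^*}^a)\Big\|^2\le\sum_t\|J(g_t-g_t^*)\|^2=2^{-T}\sum_a\sum_t\|g_t^a-g_t^{*a}\|^2\le\eta2^d.$$

Thus $\sqrt{V_g(c)}\ge\gamma_{d+1}-\sqrt{\eta2^d}$, which proves both lower bounds.

Theorem 4 gives the upper bound when $\eta=0$ or $T_\eta=T$. In the remaining case, let $g$ be the lazy adjustment with $\ell=T_\eta+5$, so that $2^{4-\ell}\le\eta$.

*Step 2: efficiency.* Active blocks contribute the same terms to (A.3) as cumulative adjustment. A skipped block $j$ contributes at most

$$2^{t_j}\rho_\kappa\le8\cdot2^{t_j}\rho_{t_{j+1}}=2^{4-\ell}\cdot2^{t_{j+1}-1}\rho_{t_{j+1}}.$$

The quantities $2^{t_{j+1}-1}\rho_{t_{j+1}}$ are distinct terms of $V_{\rm cum}(a)$. Hence

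$$V_g(a)\le(1+\eta)V_{\rm cum}(a)\le(1+\eta)V_{\rm JRA}(a).$$

*Step 3: total movement across blocks.* The lazy projections are nested, so their increments $\delta_k^a$ are orthogonal and (A.7) holds. Partition $\{0,\dots,T\}$ into the sets $I_j=\{t_{j-1},\dots,t_j-1\}$, adding $T$ to $I_K$. Each set has at most $\ell+1$ elements.

Put $y_j^a=\sum_{k\in I_j}\delta_k^a$. This is zero for a skipped block. For an active block entered with pointer $\kappa$, we have $\|y_j^a\|^2\le\rho_\kappa$.

Let $j_1<j_2<\cdots$ be the active blocks, with entry pointers $\kappa_1,\kappa_2,\dots$. If $j_{i+2}$ exists, then $j_i<K$ and $\kappa_{i+2}=t_{j_{i+1}}\ge t_{j_i+1}$. Because $\rho_t$ is nonincreasing and block $j_i$ was not skipped,

$$\rho_{\kappa_{i+2}}\le\rho_{t_{j_i+1}}\le\rho_{\kappa_i}/4.$$

Summing two geometric series gives

$$\sum_j\|y_j^a\|\le4\sigma_a.\tag{A.9}$$

*Step 4: harm.* Split (A.7) according to whether $t$ and $k$ lie in the same set $I_j$. By Lemma 4 and Cauchy–Schwarz, pairs in the same set contribute at most

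$$\gamma_{\ell+1}\sum_j\Big\|\sum_{t\in I_j}D_tu\Big\|\,\|Jy_j\|\le\gamma_{\ell+1}\|R_0\|.$$

The other pairs contribute $\sum_{j\ge2}\langle E_{t_{j-1}-1}u,Jy_j\rangle$.

Since $A$ and $\omega$ are independent, $E_tu$ is an $L_2(\omega)$-valued martingale in $\bar A_t$. Its norm $N_t=[\mathbb E\{(E_tu)^2\mid A\}]^{1/2}$ is a nonnegative submartingale. Doob's inequality gives $\|\max_tN_t\|\le2$. Conditioning on $A$ and using (A.9), we obtain

$$\sum_{j\ge2}\langle E_{t_{j-1}-1}u,Jy_j\rangle\le\mathbb E\Big[\max_tN_t\cdot2^T|c_A|\cdot4\sigma_A\Big]\le8\|R_0\|,$$

because $\|R_0\|^2=\mathbb E(4^Tc_A^2\sigma_A^2)$. Therefore $V_g(c)\le(\gamma_{\ell+1}+8)^2V_{\rm Haj}(c)$ for every $c$. □

### A.7 Proof of Theorem 6

By (A.2) and (A.5), node $v$ contributes

$$\|\xi_v\|^2\,\Big\|(I-P_v)\sum_{a\succ v}c_a\lambda_t^a\{Y(a)-g_t^a\}\Big\|^2\tag{A.10}$$

to $V_{\rm sh}(c)$.

*(i) and (ii).* Removing $I-P_v$ can only increase (A.10), which proves (i). Under the condition in (ii), replacing $g_t^a$ by $\mu_a$ leaves (A.10) unchanged. Removing $I-P_v$ then gives the Hájek term.

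*(iii).* In the balanced design, $\lambda_t^a=2s_t$ and $4\|\xi_v\|^2=2^{t-1}$. The variables $(g_t^a-\mu_a)/\sigma_a$ have mean zero and norm at most one. Their Gram matrix at $v$ has trace at most $2^{T-t+1}$, so every eigenvalue after the first $q$ is at most $2^{T-t+1}/(q+1)$. Hence

$$2^{t-1}\Big\|(I-P_v)\sum_{a\succ v}c_as_t(g_t^a-\mu_a)\Big\|^2\le\frac{2^T}{q+1}\sum_{a\succ v}c_a^2\sigma_a^2.$$

Over all nodes, the right side sums to $T\,V_{\rm Haj}(c)/(q+1)$. Write $Y(a)-g_t^a=\{Y(a)-\mu_a\}-(g_t^a-\mu_a)$ in (A.10). The first parts, together with $\|D_0R_0\|^2$, contribute at most $V_{\rm Haj}(c)$. Minkowski's inequality gives the result.

*(iv).* Choose an integer $d$ with $2q\le2^d<4q$. The claim is trivial if $d\ge T$. Otherwise, let $G(a)$ be the last $d$ treatments, and put $Y(a)=X_{G(a)}$ for independent standard normal covariates $X_G$. Let $Q_t^{a,\circ}$ equal $Y(a)$ when $a_t=0$ and noise when $a_t=1$.

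For signs $\chi_G\in\{-1,1\}$, take $c_a=2^{-T}\chi_{G(a)}$, so that $V_{\rm Haj}(c)=1$. At a node of stage $t\le T-d$, (A.10) equals

$$2^{t-1}4^{-t-d}\Big\|(I-P_v)\sum_G\chi_GX_G\Big\|^2.$$

Averaged over all signs, the squared norm is at least $2^d-q\ge2^{d-1}$. The $2^{t-1}$ nodes of this stage therefore contribute at least $2^{-d}/8>1/(32q)$ on average. Some choice of signs gives $V_{\rm sh}(c)\ge(T-d)/(32q)$, and $d<\log_2(4q)$. □
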